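# Monadic Datalog and the Memory Needed to Select Tree Nodes in Linear Time

Claude

*Autonomous unpublished manuscript*

Gottlob and Koch showed that monadic datalog defines exactly the unary MSO queries on trees and can be evaluated in linear time. Their algorithm keeps marks at all nodes. We determine the cost of doing without them. Suppose that a tree with $n$ nodes is stored read-only, with one record per node holding its label, links, and number of descendants, and that $s$ words of workspace are available, $2\le s\le n$. We exhibit a fixed program for which listing the answers takes time $\Omega(n\log n/\log s)$, even with randomization and a free choice of output order. For every fixed program, we give a deterministic algorithm that meets this bound with $O(s)$ words. In this model, therefore, linear time requires workspace $n^{\Omega(1)}$, and the worst-case time in logarithmic space is $\Theta(n\log n)$. We then show that query automata pay a much higher price. Every query automaton that selects the lowest common ancestor of the leaves labeled $a$, a first-order query, needs $\Omega(n^2)$ steps in the worst case. On full binary trees, this matches the upper bound for all unary MSO queries.

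## 1. INTRODUCTION

Selecting nodes from a document tree is the basic step of tree-based Web wrapping and of XML querying. Gottlob and Koch [2004] proposed monadic datalog for this task. They proved that it captures the unary queries of monadic second-order logic (MSO), and that a program $\mathcal P$ can be evaluated on a tree with $n$ nodes in time $O(|\mathcal P|\cdot n)$.

Evaluation methods for these queries fall into two groups. Those of the first group *store* intermediate results. The algorithm of Gottlob and Koch materializes a ground program, and the two-pass method of [Koch 2003] writes an automaton state for every node to disk. Those of the second group *recompute* intermediate results. Logarithmic space then suffices (cf. [Elberfeld et al. 2010]), but the time is no longer linear. The query automata of Neven and Schwentick [2002] also belong to this group, since they forget everything about a subtree, except one state, when they leave it.

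It is natural to ask for an evaluator that

(i) handles every unary MSO query,
(ii) runs in time linear in the document,
(iii) does not write to the document, and
(iv) needs little memory of its own, say polylogarithmic.

All four are attainable for Boolean queries on trees and for unary queries on words (see Section 4). We show that they are not attainable for unary queries on trees.

The earlier lower bounds that we know restrict access to the document. Closest to our question, Grohe et al. [2007] show that the number of sequential scans times the internal memory must be linear in the depth of the tree, already for Boolean queries. This says nothing about random access, or about logarithmic memory on balanced trees. Other bounds concern streams and sequentially read indexes [Bar-Yossef et al. 2005; Shalem and Bar-Yossef 2008]; see [Gienieczko et al. 2026] for recent work on streams.

For query automata, Gottlob and Koch [2004, Example 4.21] construct automata with very long runs that their datalog translation evaluates quickly. Those automata are wasteful by design. The example leaves open whether each query also has a well-designed automaton that runs in linear time.

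Our results all concern a fixed query.

—We give a program with four intensional predicates that needs time $\Omega(n\log n/\log s)$ on read-only complete binary trees, given $s$ words of workspace. The algorithm may be randomized, may access the tree in any order, one node at a time, and may print the answers in any order.

—We evaluate every program on every tree in time $O(n\log n/\log s)$ with $O(s)$ words, printing the answers in document order. Here we use that the record of a node contains its number of descendants.

—We prove that *every* query automaton for the lowest-common-ancestor query makes $\Omega(n^2)$ steps in the worst case. More generally, the optimal automaton time of a unary MSO query on full binary trees is either $O(n)$ or $\Theta(n^2)$. The lowest-common-ancestor query is easy in logarithmic space, so this bound needs a separate argument, which is Ramsey-theoretic.

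Section 2 fixes the machine model. Sections 3 and 4 prove the two halves of the time–space tradeoff. Section 5 treats query automata, and Section 6 lists what remains open.

## 2. PRELIMINARIES

Trees are finite and ordered, with labels from a fixed finite alphabet. A node counts among its own ancestors and descendants. Two nodes are *incomparable* if neither is an ancestor of the other. In a *full binary tree*, each node has zero or two children. We write $\mathrm{lca}(X)$ for the lowest common ancestor of a nonempty set $X$ of nodes. Logarithms are binary.

We use the signatures $\tau_{rk}$ and $\tau_{ur}$ of [Gottlob and Koch 2004] for ranked and unranked trees. Our hard queries are written over $\tau_{rk}$, using root, $\mathrm{child}_1$, $\mathrm{child}_2$, and label predicates. The alphabet has a binary symbol $f$ and leaf symbols $a,b$. Being MSO-definable, these queries also have programs over $\tau_{ur}$. The set of nodes that a query $\mathcal Q$ selects in $t$ is $\mathcal Q(t)$.

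Our machine is a RAM with words of $\Theta(\log n)$ bits and the usual arithmetic. The nodes are numbered $1,\dots,n$ in document order. The input is a read-only array with one record per node. The record holds the label, the parent, the first child, the previous and next sibling, and the number of descendants. The *workspace* is all writable memory, including registers and any recursion stack. Output is appended to a write-only stream. An algorithm *lists* $\mathcal Q(t)$ if it halts and the set of nodes printed is $\mathcal Q(t)$. Repetitions are allowed.

We recall the standard automaton description of a unary query. In it, each node may have a left child, a right child, both, or neither.

PROPOSITION 2.1 (FOLKLORE). *For each unary MSO query on binary trees there are finite sets $\mathsf A,\mathsf C$ and an assignment of values $\alpha(v)\in\mathsf A$, $\gamma(v)\in\mathsf C$ to the nodes of every tree, such that the following hold. A missing child has a fixed $\alpha$-value.*

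(1) *$\alpha(v)$ is determined by the label of $v$ and the $\alpha$-values of its children.*

(2) *$\gamma$ has a fixed value at the root. Its value at the left (right) child of $v$ is determined by $\gamma(v)$, the label of $v$, and the $\alpha$-value of the other child.*

(3) *Whether $v$ is selected is determined by $\gamma(v)$, the label of $v$, and the $\alpha$-values of its children.*

PROOF. Take a deterministic bottom-up automaton that accepts a tree with one marked node iff that node is selected. Let $\alpha(v)$ be its state at $v$ on the unmarked tree. Let $\gamma(v)$ be the set of states that lead to acceptance when placed at $v$ in the unmarked tree. □

REMARK 2.2. Our lower bound uses a single tree shape for each $n$. It therefore survives any additional information about the shape. It does assume that one access reveals one label. Inputs that pack many labels into a word, or that come with a precomputed index on the labels, are outside the model. □

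## 3. A LOWER BOUND FOR READ-ONLY TREES

We first present the hard query. We then show that an algorithm with little memory can seldom print a node without having just read much of the surrounding subtree. Finally, we count the reads that this forces.

### 3.1 The Query

Example 3.2 of [Gottlob and Koch 2004] counts labels modulo two, bottom-up. We add one top-down pass to it.

EXAMPLE 3.1. Call a node *odd* if its subtree has an odd number of leaves labeled $a$. The query $\mathcal Q_{par}$ selects the nodes with an even number of odd ancestors. It is defined by the rules

$$
\begin{aligned}
C_1(x)&\leftarrow \mathrm{label}_a(x).\\
C_0(x)&\leftarrow \mathrm{label}_b(x).\\
C_{i\oplus j}(x)&\leftarrow \mathrm{child}_1(x,x_1),\,C_i(x_1),\,\mathrm{child}_2(x,x_2),\,C_j(x_2).\\
Y_i(x)&\leftarrow \mathrm{root}(x),\,C_i(x).\\
Y_{i\oplus j}(x)&\leftarrow Y_i(x_0),\,\mathrm{child}_k(x_0,x),\,C_j(x).
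\end{aligned}
$$

for $i,j\in\{0,1\}$ and $k\in\{1,2\}$, with query predicate $Y_0$.

Let $\kappa(v,\ell)$ be the number of common ancestors of $v$ and $\ell$. Exchanging the order of summation shows that

$$
v\in\mathcal Q_{par}(t)\iff \sum_{\ell\text{ labeled }a}\kappa(v,\ell)\ \text{ is even.}\tag{1}
$$

□

THEOREM 3.2. *Let $2\le s\le n$. Suppose that a deterministic or randomized algorithm with $s$ words of workspace lists $\mathcal Q_{par}(t)$ with probability at least $2/3$ on every complete binary tree $t$ with $n$ nodes. Then its worst-case time is $\Omega(n\log n/\log s)$.*

Fix $d\ge1$. Let $H$ be the complete binary tree of height $d$, with all nodes labeled $f$. Call its $N=2^d$ leaves *slots*. For $p\in H$, let $I(p)$ be the set of slots below $p$, and put $|p|=|I(p)|$.

For $z\in\{0,1\}^N$, form $t_z$ by giving each slot $x$ two children. The left child is labeled $a$ if $z_x=1$ and $b$ otherwise. The right child is always labeled $a$. Thus $t_z$ has $n=4N-1$ nodes. Since the right child of a slot is odd, exactly one of the slot and its right child is selected.

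A *branching program of space $S$*, for an integer $S\ge1$, has at most $2^S$ states, one of them initial. Each state either halts, or reads a bit $z_x$ and chooses its successor accordingly, or moves to a fixed successor and possibly prints a fixed node. We prove the following stronger statement.

THEOREM 3.3. *Suppose that, for at least a $2^{-S}$ fraction of all $z$, a branching program of space $S$ lists $\mathcal Q_{par}(t_z)$ with at most $T$ reads. Then*

$$
T\ \ge\ N\left(\frac{d}{2048\,\log(2+2S/d)}-1\right).
$$

### 3.2 Premature Answers

The *trace* of a computation is its sequence of events of two kinds. A *read of $x$* reads $z_x$. A *print of $x$* prints the slot $x$ or one of its two children. Printing any other node is not an event. A print is *correct* if the printed node is in $\mathcal Q_{par}(t_z)$.

DEFINITION 3.4. A node $p\in H$ with $|p|\ge4$ is *premature* in a sequence of events if the sequence contains a print of a slot in $I(p)$, and the first such print is preceded by fewer than $|p|/4$ reads of slots in $I(p)$. That first print is then also called premature. □

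Incomparable premature nodes have different premature prints. Whether a print is premature depends only on the sequence up to that print.

LEMMA 3.5. *Start a branching program in any fixed state. Let $G_k$ be the set of $z$ for which the trace has at least $k$ premature prints, and all prints up to and including the $k$-th premature one are correct. Then $|G_k|\le 2^{N-k}$.*

PROOF. Put $G_0=\{0,1\}^N$. Define $G'_k$ like $G_k$, but without requiring the $k$-th premature print itself to be correct. Then $G_k\subseteq G'_k\subseteq G_{k-1}$. It suffices to give an involution of $G'_k$ that exchanges $G_k$ with $G'_k\setminus G_k$.

Let $z\in G'_k$, and consider the computation up to the $k$-th premature print. Suppose that this is a print of slot $x$ and that the printed node is $v$. Let $p$ be the highest node for which this print is the premature one. Let $p'$ and $p''$ be the child and grandchild of $p$ on the path to $x$.

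The sibling of $p'$ has $|p|/2$ slots below it, and the sibling of $p''$ has $|p|/4$. Fewer than $|p|/4$ reads have been made in $I(p)$, so both siblings have an unread slot below them. Flip the bit of the leftmost unread slot below each. The computation up to the print is unchanged, so applying the same operation again restores $z$.

Let $\ell_1,\ell_2$ be the two relabeled leaves, in that order. Every earlier print concerns a node $u$ incomparable with $p$. For such a node $\kappa(u,\ell_1)=\kappa(u,\ell_2)$, so by (1) the print remains correct. In contrast, $\kappa(v,\ell_2)=\kappa(v,\ell_1)+1$, so the correctness of the last print is reversed. □

### 3.3 Counting the Reads

Following Borodin and Cook [1982], we will apply Lemma 3.5 to all states at once. This gives a trace in which no suffix has many incomparable premature nodes.

The remaining difficulty is that one read lies below $d$ nodes and might serve all of them. We charge each read to at most one scale, in the spirit of the information-transfer method [Pătraşcu and Demaine 2006]. That method relies on a prescribed order of operations. Here the algorithm chooses the order, so we must extract the hierarchy of time intervals from the trace itself.

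LEMMA 3.6. *Consider a sequence of events with $T$ reads and exactly one print of each slot. Suppose that no suffix has more than $K$ pairwise incomparable premature nodes. Then, with $\lambda=\log(2+K/d)$,*

$$
T\ge N\left(\frac{d}{2048\,\lambda}-1\right).
$$

PROOF. Put $L=32\lceil\lambda\rceil\le64\lambda$. If $d<4L$, the bound is negative. Assume $d\ge4L$ and put

$$
D=\lfloor(d-2)/L\rfloor\ \ge\ d/(2L).
$$

For a slot $x$ and $0\le j\le D$, let $p_j(x)$ be its ancestor at depth $jL$. Note that $|p_j(x)|\ge4$. Let $\tau(x)$ be the position of the print of $x$ in the sequence.

We will describe each slot by a code. If there are few reads, there will be too few codes.

*Groups.* For $j=0,\dots,D$ we partition the slots into *groups of level $j$*. Each is *located* at a node $w$ of depth $jL$ and is a subset of $I(w)$. The *span* of a group is the closed interval from its first print to its last. At level 0 there is one group, located at the root.

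Let $G$ be a group of level $j-1$, and let $w$ be a node of depth $jL$ with $G\cap I(w)\neq\emptyset$. List $G\cap I(w)$ in order of printing as $x_1,\dots,x_k$. Put $\tau_i=\tau(x_i)$, and let $\tau_0$ be the start of the span of $G$.

The $i$-th *gap* is the open interval $(\tau_{i-1},\tau_i)$. It is *long* if it contains at least $|w|/4$ reads of slots in $I(w)$. In that case those reads are *charged* to it. Define

$$
c_j(x_i)=\text{the number of long gaps among the first }i.
$$

The classes of $G\cap I(w)$ with equal values of $c_j$ are groups of level $j$, located at $w$. We call them *subgroups* of $G$.

The span of a subgroup lies in the span of $G$. Subgroups of $G$ at the same node are consecutive runs of $x_1,\dots,x_k$. By induction, groups located at the same node have disjoint spans.

*Claim 1.* $\sum_x\sum_{j=1}^D c_j(x)\le4T$.

Suppose that a read of slot $x$ at position $\tau$ is charged to a gap for $(G,w)$, where $w=p_j(x)$. Then $\tau$ lies in the span of $G$. Hence, for each $j'<j$, it lies in the span of a group located at $p_{j'}(x)$.

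It lies in no span of a group located at $w$. Indeed, the spans of the subgroups of $G$ at $w$ avoid the long gaps, and the spans of other groups at $w$ avoid the span of $G$. Thus $j$ is the least level at which $\tau$ lies in no span of a group located at $p_j(x)$. The read therefore determines $j$, and then $w$, $G$, and the gap. No read is charged twice.

If $(G,w)$ has $g$ long gaps, at least $g|w|/4$ reads are charged to them. The sum of $c_j$ over $G\cap I(w)$ is at most $g|w|$. Summing proves the claim.

Call a subgroup *free* if its value of $c_j$ is zero. A group has at most one free subgroup at each node. If $x$ belongs to a free subgroup $F$ of a level-$(j-1)$ group $G$, let $r_j(x)$ be the number of free subgroups of $G$ whose spans end later than that of $F$. If $c_j(x)>0$, put $r_j(x)=0$.

*Claim 2.* $\sum_{j=1}^D r_j(x)\le K$ for every slot $x$.

Consider the suffix that starts just after $\tau(x)$. Take a free subgroup counted by $r_j(x)$, located at $w$. In the notation above, it has the form $\{x_1,\dots,x_h\}$, and its first $h$ gaps are not long. Moreover, $\tau_0\le\tau(x)<\tau_h$.

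Choose $i\le h$ with $\tau_{i-1}\le\tau(x)<\tau_i$. In the suffix, fewer than $|w|/4$ reads in $I(w)$ precede the print of $x_i$. Hence $w$ is premature in the suffix.

The nodes obtained for level $j$ are distinct, lie at depth $jL$ below $p_{j-1}(x)$, and differ from $p_j(x)$. Those obtained for later levels lie below $p_j(x)$. All of them are therefore pairwise incomparable, which proves the claim.

*The code.* Put $m=\lfloor8T/N\rfloor$. By Claim 1, at least $N/2$ slots satisfy $\sum_jc_j(x)\le m$. Such a slot is determined by

—the vector $(c_1(x),\dots,c_D(x))$, whose sum is at most $m$;

—the vector $(r_1(x),\dots,r_D(x))$, whose sum is at most $K$;

—for each $j$ with $c_j(x)>0$, the choice of $p_j(x)$ among the $2^L$ candidates below $p_{j-1}(x)$; and

—the position of $x$ among the $N/2^{LD}$ slots below $p_D(x)$.

Indeed, the groups of $x$ can be recovered level by level. A free subgroup is identified by $r_j(x)$. Any other subgroup is identified by its location and $c_j(x)$. It follows that

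$$
\frac N2\ \le\ \binom{m+D}{D}\binom{K+D}{D}\,2^{Lm}\,\frac{N}{2^{LD}}.
$$

The binomial coefficients are at most $2^{m+D}$ and $(e(1+K/D))^D$, respectively. Also, $1+K/D\le2L\cdot2^{\lambda}$. Taking logarithms gives

$$
(L+1)m\ \ge\ D\bigl(L-4-\log(1+K/D)\bigr)\ \ge\ D\,(L-5-\log L-\lambda).
$$

Since $L\ge32$, both $5$ and $\log L$ are at most $5L/32$. Moreover, $\lambda\le L/32$. The last factor is thus at least $21L/32\ge(L+1)/2$. Hence $m\ge D/2\ge d/(256\lambda)$, and

$$
T\ge mN/8\ge Nd/(2048\lambda).\qquad\square
$$

PROOF OF THEOREM 3.3. Apply Lemma 3.5 with $k=2S+1$ to every state. The union of the resulting sets $G_k$ contains at most a $2^{-S-1}$ fraction of all inputs. Some $z$ outside this union is therefore handled correctly with at most $T$ reads.

Every suffix of the trace on $z$ is the trace from some state, and all its prints are correct. It thus has at most $2S$ premature prints, and so at most $2S$ pairwise incomparable premature nodes.

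The trace contains a print of every slot, because each slot or its right child is selected. Delete all but one print of each slot. Deleting prints cannot make a node premature in a suffix. Lemma 3.6 now applies with $K=2S$. □

PROOF OF THEOREM 3.2. We may assume that the running time $T$ is at most $n^2$. Add a step counter, which takes $O(1)$ words, and view the random choices as a table indexed by this counter. By averaging, some fixed table gives the correct result on $t_z$ for at least $2/3$ of all $z$.

With this table fixed, the machine configurations form a branching program of space $S=O(s\log n)=O(sd)$, since everything in the input except $z$ is constant. Thus $\log(2+2S/d)=O(\log s)$, and Theorem 3.3 gives $T+N=\Omega(Nd/\log s)$.

Finally, $T\ge N$. Otherwise, flipping the first unread bit would pair up inputs that yield the same output but differ in whether the root is selected. At most half of the inputs would be handled correctly. Hence $T\ge(T+N)/2=\Omega(n\log n/\log s)$. □

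## 4. A MATCHING EVALUATION ALGORITHM

No program and no tree shape is harder than those of Section 3.

THEOREM 4.1. *Fix a monadic datalog query over $\tau_{rk}$ or $\tau_{ur}$. For $2\le s\le n$, its answers on any tree with $n$ nodes can be listed deterministically, in document order and without repetition, in time $O(n\log n/\log s)$ with $O(s)$ words of workspace.*

We store a few intermediate values and recompute the rest, as in checkpointing [Griewank 1992] and compressed stacks [Barba et al. 2015]. To reach the exact bound, we must avoid both checkpoints along long paths and node identifiers on the recursion stack. Two classical devices make this possible, and we include their proofs.

Throughout this section we view the input as a binary tree whose left and right child relations are firstchild and nextsibling. The words *parent*, *child*, and *subtree* refer to this view. Its preorder is document order. The query is MSO-definable [Gottlob and Koch 2004, Proposition 3.3], so Proposition 2.1 applies.

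Let $\mathrm{size}(v)$ be the number of nodes in the subtree of $v$. It is available in constant time. For the root it is $n$. Any other subtree extends, in document order, from $v$ to the last descendant of the original parent of $v$.

LEMMA 4.2 (CF. [LYNCH 1977]). *The value $\alpha(v)$ can be computed in time $O(\mathrm{size}(v))$ with $O(1)$ words.*

PROOF. Traverse the subtree depth-first, taking the larger child first and breaking ties to the left. While working on a second child, keep the value of the first on a stack. On returning to a parent, the sizes show which child has just been finished.

Each stack entry corresponds to a step that at least halves the subtree size. The stack therefore has $O(\log n)$ bits, which we pack into $O(1)$ words. □

For the second device, consider a word of pairs $(\varphi_i,\psi_i)$, $1\le i\le m$, where $\varphi_i:\mathsf A\to\mathsf A$ and $\psi_i:\mathsf C\to\mathsf C$. Given $\alpha_m$ and $\gamma_0$, put

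$$
\alpha_{i-1}=\varphi_i(\alpha_i),\qquad \gamma_i=\psi_i(\gamma_{i-1}).
$$

LEMMA 4.3 [HOPCROFT AND ULLMAN 1967]. *A two-way deterministic finite automaton, given $\alpha_m$ and $\gamma_0$, can report $(\gamma_{i-1},\alpha_i)$ while at position $i$, for $i=1,\dots,m$ in this order. It visits each position $O(1)$ times. The same holds for the order $m,\dots,1$.*

PROOF. A sweep to the right and back computes $\alpha_0$. Suppose that the automaton is at position $i$ and knows $\gamma_{i-1}$ and $\alpha_{i-1}$. Let $\rho_i$ be the identity restricted to $\varphi_i^{-1}(\alpha_{i-1})$. Moving right, the automaton maintains the partial maps $\rho_{k+1}=\rho_k\circ\varphi_{k+1}$. These satisfy $\rho_k(\alpha_k)=\alpha_i$.

It stops at the first $k$ such that $\rho_k$ takes only one value or $k=m$. In either case it knows $\alpha_i$.

If $k>i$, it must find its way back. It chooses two arguments on which $\rho_{k-1}$ takes different values. Moving left, it applies $\varphi_{k-1},\varphi_{k-2},\dots$ to both. They first become equal when $\varphi_i$ is applied, which identifies position $i$. There it reports, computes $\gamma_i$, and continues.

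The automaton halts, so it never visits a position twice in the same state. The reverse order follows by symmetry. □

PROOF OF THEOREM 4.1. We define a procedure $\mathrm{List}(v,j)$ that is given $\gamma(v)$ and prints the selected nodes of the subtree of $v$ in preorder. Its precondition is that $\mathrm{size}(v)<s^{j+1}$, and that the parent of $v$, if any, has size at least $s^{j+1}$. We start at the root with $j=\lfloor\log_sn\rfloor$.

If $\mathrm{size}(v)<s^j$, the procedure just calls $\mathrm{List}(v,j-1)$. Otherwise, let the *skeleton* consist of the descendants of $v$ of size at least $s^j$. It is a tree with fewer than $s$ leaves. Divide it into *segments*, which are maximal downward paths in which each node but the last has exactly one child in the skeleton. There are fewer than $2s$ segments. A *side node* is a child of a skeleton node that lies outside the skeleton. The subtrees of side nodes are disjoint. Whenever we need the $\alpha$-value of a side node, we recompute it by Lemma 4.2.

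The procedure has two phases.

(1) Traverse the skeleton depth-first and number its segments. In a table, store for each segment the numbers of the adjacent segments and the $\alpha$-values at its two ends. These values are computed on the way up. Reserve room for the $\gamma$-value at the top of each segment.

(2) Traverse the segments depth-first again. On entering a segment $u_1,\dots,u_m$, we know $\gamma(u_1)$. For $i<m$, Proposition 2.1 gives a map $\varphi_i$ taking $\alpha(u_{i+1})$ to $\alpha(u_i)$ and a map $\psi_i$ taking $\gamma(u_i)$ to $\gamma(u_{i+1})$. Both can be computed at $u_i$ by evaluating its side child, if it has one. Let $\varphi_m$ be the constant map with value $\alpha(u_m)$, and let $\psi_m$ be the identity.

Run the automaton of Lemma 4.3 down the segment, with $\gamma_0=\gamma(u_1)$ and any $\alpha_m$. Its report at $u_i$, together with the side nodes and the table, gives $\gamma(u_i)$ and the $\alpha$-values of the children of $u_i$. It therefore gives their $\gamma$-values too. At this report, print $u_i$ if it is selected. Then, if its left child is a side node, call List on it with $j-1$.

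After the last report, process the segments below $u_m$, if any, from left to right. Finally, run the automaton in reverse order. At its report for $u_i$, call List with $j-1$ on the right child of $u_i$ if that is a side node.

The nodes are thus handled in preorder, and all recursive calls satisfy the precondition.

*Time.* Each skeleton node is visited $O(1)$ times, and each visit evaluates its side children $O(1)$ times. A call therefore costs $O(\mathrm{size}(v))$, excluding its recursive calls. Calls with the same $j$ concern disjoint subtrees. The total is $O(n(1+\log_sn))=O(n\log n/\log s)$.

*Space.* A suspended call keeps its table, its current segment number, the automaton state, and $O(1)$ control bits. It keeps no node identifier. A single global cursor suffices, because each call returns the cursor to the node where it began. The threshold $s^j$ is also kept globally, and is divided or multiplied by $s$ on calls and returns. Segment ends are recognized from sizes. By the precondition, so is $v$.

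Each suspended call thus takes $O(s)$ fields of $O(\log s)$ bits. There are $O(\log n/\log s)$ such calls. The resulting $O(s\log n)$ bits are packed into $O(s)$ words, with constant-time access to each field. □

COROLLARY 4.4. *In the model of Section 2, every fixed unary MSO query can be listed in time $O(n\log n)$ with $O(1)$ words, and in time $O(n)$ with $O(n^\varepsilon)$ words for each fixed $\varepsilon>0$. For $\mathcal Q_{par}$, the first time bound is optimal, and linear time requires $n^{\Omega(1)}$ words.*

In particular, enumeration with linear preprocessing and constant delay, as in [Bagan 2006], needs $n^{\Omega(1)}$ words of writable memory, counting the preprocessing.

## 5. THE RUNNING TIME OF QUERY AUTOMATA

In this section all trees are full binary trees. We use the ranked query automata of [Neven and Schwentick 2002], as given in [Gottlob and Koch 2004, Definition 4.8].

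### 5.1 Runs as Recursive Calls

A query automaton has a finite state set $Q$, a set $U$ of state–label pairs, a selection function, and leaf, down, up, and root transitions. Transitions in disjoint subtrees commute. We may therefore schedule an accepting run depth-first without changing its length or the nodes it selects.

The run then consists of nested *calls*. A call on $v$ in state $q$ assigns $q$ to $v$ and repeats the following steps.

(1) Select $v$ if the selection function holds for its current state and label.

(2) If this state–label pair is in $U$, return the pair.

(3) Otherwise, if $v$ is a leaf, make a leaf transition. If $v$ is an inner node, make a down transition, which determines states for the two children from the state and label of $v$. Call the children in these states, first the left and then the right. An up transition determines the new state of $v$ from the two returned pairs.

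At the root, a root transition takes the place of returning. A run is accepting if it ends at the root in a final state. Only selections in accepting runs count.

A call on a non-root node depends only on its initial state and on the subtree of that node. In an accepting run, all such calls return. A node cannot hold the same state twice within one call, since the call would then loop. Each call therefore makes at most $|Q|$ calls on each child.

Let $\mathrm{time}_{\mathcal A}(n)$ be the greatest length of an accepting run of $\mathcal A$ on a tree with at most $n$ nodes.

EXAMPLE 5.1. The query $\mathcal Q_{lca}$ selects the lowest common ancestor of the leaves labeled $a$, and selects nothing if there are none. In wrapping terms, it finds the smallest region that contains all matches. It is first-order definable from the ancestor relation. A program for it, with $k\in\{1,2\}$, is

$$
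\begin{aligned}
\mathit{Has}(x)&\leftarrow\mathrm{label}_a(x).\\
\mathit{Has}(x)&\leftarrow\mathrm{child}_k(x,y),\,\mathit{Has}(y).\\
\mathit{None}(x)&\leftarrow\mathrm{label}_b(x).\\
\mathit{None}(x)&\leftarrow\mathrm{child}_1(x,y),\,\mathit{None}(y),\,\mathrm{child}_2(x,z),\,\mathit{None}(z).\\
\mathit{All}(x)&\leftarrow\mathrm{root}(x).\\
\mathit{All}(y)&\leftarrow\mathit{All}(x),\,\mathrm{child}_k(x,y),\,\mathrm{child}_{3-k}(x,z),\,\mathit{None}(z).\\
\mathit{Lca}(x)&\leftarrow\mathit{All}(x),\,\mathrm{label}_a(x).\\
\mathit{Lca}(x)&\leftarrow\mathit{All}(x),\,\mathrm{child}_1(x,y),\,\mathit{Has}(y),\,\mathrm{child}_2(x,z),\,\mathit{Has}(z).
\end{aligned}
$$

A RAM answers this query in linear time with $O(1)$ words. It finds the first and last $a$ in document order and climbs from the first until the subtree contains the last. □

THEOREM 5.2. *Every query automaton $\mathcal A$ that computes $\mathcal Q_{lca}$ has $\mathrm{time}_{\mathcal A}(n)=\Omega(n^2)$.*

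We first show that the number of calls on a single node must be unbounded. We then show that this forces quadratic time.

### 5.2 Unboundedly Many Calls

The *shape* of a nonempty set $X$ of leaves is the ordered full binary tree formed by the nodes $\mathrm{lca}(\{x,x'\})$, for $x,x'\in X$. A *copy* of a shape is a set of leaves with that shape. We use the following consequence of Milliken's tree theorem [Milliken 1979].

PROPOSITION 5.3 [BODIRSKY AND PIGUET 2010]. *For all shapes $P,B$ and every $c$, there is a full binary tree $R$ with the following property. Whenever the copies of $P$ in $R$ are colored with $c$ colors, there is a copy of $B$ in $R$ in which all copies of $P$ have the same color.*

By iteration, the same holds simultaneously for finitely many shapes $P$, with one color for each shape.

LEMMA 5.4. *If $\mathcal A$ computes $\mathcal Q_{lca}$, then the number of calls on a single node is unbounded over the accepting runs of $\mathcal A$.*

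PROOF. Suppose that it is bounded by $k$, and put $c=k|Q|$. Let $B_i$ be the complete binary shape of height $i$. Let $P_i$ be the shape whose root has $B_i$ on the left and a single leaf on the right. Take $R$ from Proposition 5.3 for $P_0,\dots,P_c$, with $B=B_{c+2}$ and $c$ colors. Let $t$ be a tree that has $R$ as a proper subtree.

For a nonempty set $X$ of leaves of $R$, let $t[X]$ be $t$ with the leaves in $X$ labeled $a$, the other leaves labeled $b$, and the inner nodes labeled $f$. The run on $t[X]$ is accepting and selects exactly $\mathrm{lca}(X)$. For an ancestor $y$ of $\mathrm{lca}(X)$, say that a call on $y$ is *deep* if it contains a call on $\mathrm{lca}(X)$. In this run, let

—$e(X,y)$ be the number of deep calls on $y$, and

—$q(X,y)$ be the initial state of the first call on $y$ during which $\mathrm{lca}(X)$ is selected.

Write a copy of $P_i$ as $X\cup\{x\}$, where $x\notin X$ is its rightmost leaf, and put $y=\mathrm{lca}(X\cup\{x\})$. Give it the color $(q(X,y),e(X,y))$. There are at most $c$ colors. We obtain a copy $W$ of $B_{c+2}$ in which the color of a copy of $P_i$ depends only on $i$. Choose $i<i'\le c$ with the same color.

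Regard $W$ as a complete binary tree, whose nodes are nodes of $t$. Let $r$ be its root, and let $x$ be one of its leaves in the right half. Let $y_1,\dots,y_m$ be its nodes $i'-i$ levels below the left child of $r$. Then $m\ge2$, the $y_j$ are pairwise incomparable, and each has height at least $i+1$ in $W$.

Within $W$, choose a copy $X_j$ of $B_i$ below the left child of $y_j$ and a leaf $x_j$ below its right child. Put

$$
X=X_1\cup\dots\cup X_m,\qquad u_j=\mathrm{lca}(X_j).
$$

Then $X\cup\{x\}$ is a copy of $P_{i'}$. Both $X_j\cup\{x\}$ and $X_j\cup\{x_j\}$ are copies of $P_i$. All these sets have the same color, so there is a state $q$ such that, for every $j$,

$$
q(X,r)=q(X_j,r)=q,\qquad e(X_j,r)=e(X_j,y_j).\tag{2}
$$

In the run on $t[X_j]$, each deep call on $r$ contains at least one deep call on $y_j$. By (2), it contains exactly one.

Compare the calls on $r$ in state $q$ in the trees $t[X],t[X_1],\dots,t[X_m]$. By (2), each of them occurs in the corresponding accepting run. The trees differ only inside the subtrees of $u_1,\dots,u_m$. The executions therefore agree until one of these nodes is first called. This does happen, since $u_1$ is selected during the execution on $t[X_1]$.

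Let $u_j$ be the first of these nodes to be called. That call lies within a call on $y_j$, which starts in the same state $q'$ in all the executions.

On $t[X_j]$, the call on $r$ selects $u_j$, and this call on $y_j$ is the only deep one inside it. Hence the call on $y_j$ in state $q'$ selects $u_j$. The subtree of $y_j$ is the same in $t[X]$ as in $t[X_j]$, so $u_j$ is also selected on $t[X]$. But $\mathrm{lca}(X)$ is a proper ancestor of $y_j$, because $m\ge2$. This is a contradiction. □

### 5.3 From Unbounded to Quadratic

Gaps between growth rates of finite-state tree devices go back to Aho and Ullman [1971]. We derive the one we need from the ambiguity of word automata.

PROPOSITION 5.5 [WEBER AND SEIDL 1991]. *Suppose that the number of accepting paths per word is unbounded in a nondeterministic finite automaton (NFA). Then there are distinct states $p,p'$, each on some accepting path, and a word $w$ that labels paths $p\to p$, $p\to p'$, and $p'\to p'$.*

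LEMMA 5.6. *If the number of calls on a single node is unbounded over the accepting runs of a query automaton $\mathcal A$, then $\mathrm{time}_{\mathcal A}(n)=\Omega(n^2)$. Otherwise, $\mathrm{time}_{\mathcal A}(n)=O(n)$.*

PROOF. The second statement holds because each call makes $O(|Q|)$ transitions of its own.

For the first, define the *type* of a tree, regarded as a proper subtree, to be the partial function that maps $q$ to the pair returned by a call on its root in state $q$. There are finitely many types. A root label $g$ and the types $\theta_1,\theta_2$ of the two subtrees determine the type of the whole, written $g(\theta_1,\theta_2)$. They also determine the sequence of calls on the children, both within a call in a given state and within a whole run. Likewise, they determine whether that run accepts.

Encode the path from the root of $t$ to a non-root node $v$ as a word. A step from a node labeled $g$, with subtree types $\theta_1,\theta_2$, to its $h$-th child is the letter $(g,\theta_1,\theta_2,h)$.

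Build an NFA over these letters. It has an initial state $\iota$ and states $(\theta,q,i)$, where $\theta(q)$ is defined and $1\le i\le|Q|$. All states are final. On $(g,\theta_1,\theta_2,h)$ it has the following transitions.

—From $(g(\theta_1,\theta_2),q,i')$ to $(\theta_h,q',i)$, if the $i$-th call on child $h$ within a call in state $q$ starts in $q'$.

—From $\iota$ to $(\theta_h,q',i)$, if the whole run determined by $g,\theta_1,\theta_2$ accepts and its $i$-th call on child $h$ starts in $q'$.

If $t$ is accepted, induction on the depth of $v$ shows that the paths from $\iota$ on the word of $v$ correspond bijectively to the calls on $v$. So Proposition 5.5 applies. Take its $p,p',w$, and let $u$ label a path from $\iota$ to $p$. The word $w$ is nonempty, and $uw^i$ labels at least $i$ paths from $\iota$.

Fix one representative tree of each type. For $k\ge1$, build a tree along the path described by $uw^k$, using representatives for the subtrees off the path and for the subtree at its end. Since $uw^k$ labels a path of the NFA, the types in consecutive letters are consistent, and the tree is accepted. It has $O(k)$ nodes.

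For $1\le i\le k$, the node with word $uw^i$ is called at least $i$ times. These $k$ nodes have different parents, and each call requires a down transition at the parent. The run therefore has at least $k(k+1)/2$ steps. □

PROOF OF THEOREM 5.2. Combine Lemmas 5.4 and 5.6. □

COROLLARY 5.7. *Every unary MSO query on full binary trees has a query automaton with time $O(n^2)$. Either it has one with time $O(n)$, or all its query automata take time $\Omega(n^2)$.*

PROOF. The second statement follows from Lemma 5.6. For the first, we recall the method of Neven and Schwentick [2002], using Proposition 2.1.

A down transition can put one child into a state that returns at once. That child then carries a finite piece of information to the next up transition. At an inner node $v$ with $\gamma(v)$ known, the automaton makes three rounds. First, it computes the $\alpha$-value of the left child bottom-up while the right child carries $\gamma(v)$. Second, it computes the value of the right child while the left carries what is known. It can now decide whether to select $v$. Third, it continues at both children with their $\gamma$-values.

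The first two rounds take time linear in the subtree of $v$, so the total is $O(n^2)$. □

## 6. SUMMARY AND CONCLUSIONS

We have determined how far the memory use of Gottlob and Koch's linear-time evaluation can be reduced for a fixed program on a read-only tree accessed node by node. Linear time survives with $n^\varepsilon$ words and fails with $n^{o(1)}$ words. Over the whole range $2\le s\le n$, the worst-case time with $\Theta(s)$ words is $\Theta(n\log n/\log s)$. One bottom-up pass followed by one top-down pass already gives the hardest case.

We have also shown that the speed advantage of monadic datalog over query automata cannot be removed by choosing better automata. The worst-case cost on full binary trees is quadratic, and a first-order query with at most one answer attains it.

Three questions remain open. Our hard query for the RAM counts modulo two, and we do not know whether some first-order query is equally hard. We do not know whether one can decide which case of Corollary 5.7 holds for a given query. Finally, the constants in Theorem 4.1 depend on an automaton for the query. We do not know how little workspace suffices to keep the time linear in the size of the program as well.
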